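# On the Best Constant for the A Posteriori Parameter Choice in Iterated Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

For every nonzero bounded linear operator between Hilbert spaces and every order of iterated Tikhonov regularization, we construct an a posteriori parameter choice, based on the noise level and the spectral decomposition of the operator, whose error is at most an explicit constant times the worst-case error of the best parameter for the unknown solution. For each operator, this constant is the smallest one that any reconstruction method can guarantee for all solutions and data. It lies between $6/\sqrt{13}$ and $2$.

## 1. INTRODUCTION

We consider the equation

$$Tx=y, \tag{1.1}$$

where $T\neq0$ is a bounded linear operator from a real Hilbert space $X$ into a real Hilbert space $Y$. We look for $T^\dagger y$, where $T^\dagger$ is the Moore–Penrose inverse and $y\in D(T^\dagger)=R(T)+R(T)^\perp$. The available information consists of a noise level $\delta>0$ and data $y_\delta\in Y$ with

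$$\|y-y_\delta\|\le\delta. \tag{1.2}$$

Unless $R(T)$ is closed, this problem is ill-posed (see [2] for the general theory). Iterated Tikhonov regularization of order $j\ge1$ (cf. [7]) approximates $T^\dagger y$ by the element $x^j_{\alpha,\delta}=:R_\alpha y_\delta$ obtained from

$$x^0_{\alpha,\delta}=0,\qquad (T^*T+\alpha I)x^{i}_{\alpha,\delta}=T^*y_\delta+\alpha x^{i-1}_{\alpha,\delta}\quad(1\le i\le j). \tag{1.3}$$

If

$$T^\dagger y=(T^*T)^\nu u,\qquad u\in X,\quad 0<\nu\le j, \tag{1.4}$$

then a suitable parameter $\alpha>0$ gives

$$\|x^j_{\alpha,\delta}-T^\dagger y\|=O(\delta^{2\nu/(2\nu+1)}). \tag{1.5}$$

Engl [1, Theorem 2.8] obtained (1.5) for $\nu=j\ge2$ by an a posteriori rule, in which the squared residual of the normal equation is set equal to a product of powers of $\delta$ and $\alpha$. The rule of Raus [11] and Gfrerer [3] gives (1.5) for all $\nu\in\,]0,j]$ without knowledge of $\nu$. So do the monotone error rule [14] and the balancing principle [8, 9].

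A finer test of a rule compares it with the best parameter for the individual solution. For $x\in N(T)^\perp$, put

$$W_\alpha(x,\delta):=\sup_{\|e\|\le\delta}\|x-R_\alpha(Tx+e)\|,\qquad W(x,\delta):=\inf_{\alpha>0}W_\alpha(x,\delta). \tag{1.6}$$

Thus $W(T^\dagger y,\delta)$ is the accuracy that can be guaranteed under (1.2) if $\alpha$ is selected in advance with full knowledge of the solution. We ask for which $C$ one can achieve

$$\|x^j_{\alpha,\delta}-T^\dagger y\|\le C\,W(T^\dagger y,\delta) \tag{1.7}$$

without this knowledge.

The closest earlier work is that of Raus and Hämarik [12] on quasioptimality. It covers the last three rules above and bounds their error by a multiple of the infimum of the usual majorant $\|T^\dagger y-R_\alpha y\|+\mathrm{const}\cdot\delta/\sqrt\alpha$ of $W_\alpha$. The relation between such majorants and the true worst-case error is studied in [12] and by Hohage and Weidling [5]. Best constants are known for a priori choices on a prescribed set of solutions (cf. [10, 13]). We are not aware of a determination of the smallest $C$ in (1.7) for a given operator.

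In this paper we find that constant for every $T$ and $j$, and we give a rule that attains it (Theorem 2.8). No smoothness assumption is needed, and $y$ need not belong to $R(T)$. The constant cannot be lowered by any reconstruction method, whether or not it is of the form (1.3). For non-closed $R(T)$, the same rule also attains the best constant in the limit $\delta\to0$ with the solution held fixed (Theorem 3.1). The best constant in (1.7) is less than $2$ exactly when $R(T)$ is not closed and the gaps in the spectrum of $T^*T$ are bounded on a logarithmic scale (Proposition 3.2). For $j=1$ and a compact operator whose consecutive singular values have ratios tending to $1$, the best asymptotic constant is $(1/16+3\cdot2^{-10/3})^{-1/2}\approx1.6663$ (Proposition 3.3).

Our rule is a discrepancy principle in which the residual is measured through a spectral window and maximized over the position of the window. Spectrally weighted residuals occur already in [1, 3, 11], and a maximization over spectral truncations is used for white noise in [6]. Since our rule uses the spectral decomposition of $T$, it costs more than those of [1, 3].

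## 2. A PARAMETER CHOICE WITH THE BEST CONSTANT

Fix $j\ge1$. Let $\Sigma$ be the set of nonzero points in the spectrum of $T^*T$, and let $Q$ be the orthogonal projector onto $\overline{R(T)}$. By the polar decomposition and the spectral theorem [4], we may identify both $N(T)^\perp$ and $\overline{R(T)}$ with a space $L^2(\Omega)$, so that $T$ becomes multiplication by $\sqrt\lambda$ for a measurable function $\lambda:\Omega\to\Sigma$. All integrals are taken over $\Omega$. With

$$r_\alpha(\lambda):=\Big(\frac{\alpha}{\alpha+\lambda}\Big)^j,\qquad q_\alpha(\lambda):=1-r_\alpha(\lambda), \tag{2.1}$$

the iteration (1.3) gives $R_\alpha y_\delta=q_\alpha\lambda^{-1/2}Qy_\delta$. We admit $\alpha=\infty$, with $r_\infty=1$ and $R_\infty=0$.

For finite $\alpha$, the function $q_\alpha$ is increasing and concave, and $0\le q_\alpha(\lambda)\le\min\{1,j\lambda/\alpha\}$. Hence

$$\|R_\alpha\|^2=\sup_{\lambda\in\Sigma}\frac{q_\alpha(\lambda)^2}{\lambda}\le\frac j\alpha, \tag{2.2}$$

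and $\|R_\alpha\|$ is nonincreasing in $\alpha$. Since $q_\alpha/r_\alpha=(1+\lambda/\alpha)^j-1$ is convex and vanishes at $0$,

$$\frac{q_\alpha(m\beta)}{r_\alpha(m\beta)}\le m\,\frac{q_\alpha(\beta)}{r_\alpha(\beta)}\qquad(\beta>0,\ 0<m\le1). \tag{2.3}$$

We use the window

$$w(m):=\begin{cases}0,&0\le m<1/3,\\ 1,&1/3\le m\le1,\\ 1/(2m-1),&m>1,\end{cases} \tag{2.4}$$

and define, for $\beta>0$,

$$D(\alpha,\beta):=\big\|w(TT^*/\beta)^{1/2}(Tx^j_{\alpha,\delta}-y_\delta)\big\|^2=\int w(\lambda/\beta)\,r_\alpha^2\,(Qy_\delta)^2, \tag{2.5}$$

$$d(\alpha)^2:=\sup\big\{D(\alpha,\beta):\ \beta>0,\ \beta\|R_\alpha\|^2\le3/2\big\}. \tag{2.6}$$

The values of $\beta$ occurring in (2.6) will be called admissible for $\alpha$.

**LEMMA 2.1.** *For $0<\alpha<\infty$, the supremum in (2.6) is attained, and*

$$d(\alpha)\le d(\theta\alpha)\le\theta^{j+2}d(\alpha)\qquad(\theta\ge1). \tag{2.7}$$

*In particular, $d$ is continuous. It is strictly increasing if $Qy_\delta\ne0$. Moreover, $\lim_{\alpha\to0}d(\alpha)=0$ and $\lim_{\alpha\to\infty}d(\alpha)=d(\infty)$.*

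*Proof.* The window is bounded and upper semicontinuous, so $D(\alpha,\cdot)$ is upper semicontinuous by Fatou's lemma. By dominated convergence, $D(\alpha,\beta)\to0$ as $\beta\to0$. Hence the supremum is attained. If $Qy_\delta\neq0$, it is positive, because $D(\alpha,\beta)>0$ for small $\beta$. The monotonicity statements follow, since $r_\alpha(\lambda)$ increases strictly with $\alpha$ for $\lambda>0$ and the admissible set grows with $\alpha$.

For $\theta,t\ge1$ we have

$$\theta^2(2t-1)-(2\theta t-1)=(\theta-1)(2\theta t-\theta-1)\ge0.$$

Taking $t=\max\{1,m/\theta\}$ gives $w(m/\theta)\le\theta^2w(m)$ if $m/\theta\ge1/3$; for $m/\theta<1/3$ this inequality is trivial. By concavity, $q_\alpha(\lambda)=q_{\theta\alpha}(\theta\lambda)\le\theta q_{\theta\alpha}(\lambda)$. So if $\beta$ is admissible for $\theta\alpha$, then $\beta/\theta^2$ is admissible for $\alpha$. As $r_{\theta\alpha}\le\theta^jr_\alpha$, we get $D(\theta\alpha,\beta)\le\theta^{2j+4}D(\alpha,\beta/\theta^2)$, which completes (2.7).

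Finally, $d(\alpha)\le\|r_\alpha Qy_\delta\|\to0$ as $\alpha\to0$. By (2.2), each $\beta>0$ is admissible for large $\alpha$, and $D(\alpha,\beta)$ increases to $D(\infty,\beta)$. This gives the last limit. ∎

We can now state the rule. If $d(\infty)\le\delta$, we put $\alpha_*:=\infty$. Otherwise, $\alpha_*$ is the unique solution of

$$d(\alpha)=\delta. \tag{2.8}$$

To identify its constant, we need an exact expression for $W_\alpha$. For $0<\alpha<\infty$, $\mu>\|R_\alpha\|^2$ and $\lambda\in\Sigma$, let

$$k_{\alpha,\mu}(\lambda):=\frac{\mu\lambda\,r_\alpha(\lambda)^2}{\mu\lambda-q_\alpha(\lambda)^2}. \tag{2.9}$$

This function is bounded, and $k_{\alpha,\mu}\ge r_\alpha^2$. Since $r_\alpha^2/k_{\alpha,\mu}+q_\alpha^2/(\mu\lambda)=1$, the Cauchy–Schwarz inequality yields

$$(r_\alpha|\xi|+q_\alpha|\eta|)^2\le k_{\alpha,\mu}\,\xi^2+\mu\lambda\,\eta^2\qquad(\xi,\eta\in\mathbb R). \tag{2.10}$$

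The next lemma is the classical Lagrange duality for a quadratic functional on a ball; compare the use of multipliers in [10]. We include the proof.

**LEMMA 2.2.** *For $x\in N(T)^\perp$ and $0<\alpha<\infty$,*

$$W_\alpha(x,\delta)^2=\inf_{\mu>\|R_\alpha\|^2}\Big(\mu\delta^2+\int k_{\alpha,\mu}\,x^2\Big). \tag{2.11}$$

*Proof.* Let $V(\mu)$ be the expression in parentheses, and put $s:=q_\alpha/\sqrt\lambda$. In (1.6) we may assume $e\in\overline{R(T)}$, and then $x-R_\alpha(Tx+e)=r_\alpha x-se$. So $W_\alpha(x,\delta)^2\le V(\mu)$ by (2.10).

Let $e_\mu:=-sr_\alpha x/(\mu-s^2)$. For $\|e\|=\delta$, completing the square gives

$$\|r_\alpha x-se\|^2=V(\mu)-\int(\mu-s^2)(e-e_\mu)^2 .$$

If $\|e_\mu\|=\delta$ for some $\mu$, the assertion follows. Otherwise $\|e_\mu\|<\delta$ for all $\mu>\|R_\alpha\|^2$, since this norm is continuous in $\mu$ and tends to $0$ at infinity. Given $\varepsilon>0$, choose a unit vector $f$ with $\|sf\|^2\ge\|R_\alpha\|^2-\varepsilon$, put $\mu=\|R_\alpha\|^2+\varepsilon$, and choose $\tau\in[0,2\delta]$ with $\|e_\mu+\tau f\|=\delta$. Then $W_\alpha(x,\delta)^2\ge V(\mu)-8\varepsilon\delta^2$, and we let $\varepsilon\to0$. ∎

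We define

$$\varphi(\alpha):=\inf\Big\{k_{\alpha,\mu}(\lambda)+\frac{\mu\lambda}4:\ \lambda\in\Sigma,\ \mu>\|R_\alpha\|^2\Big\},\qquad C_j(T):=\Big(\inf_{0<\alpha<\infty}\varphi(\alpha)\Big)^{-1/2}. \tag{2.12}$$

The number $C_j(T)$ depends only on $j$ and $\Sigma$. It is not needed to compute $\alpha_*$.

**LEMMA 2.3.** *For $\lambda\in\Sigma$ and $\mu>\|R_\alpha\|^2$, we have $k_{\alpha,\mu}(\lambda)+\mu\lambda/4\ge(1+r_\alpha(\lambda))^2/4$. If $r_\alpha(\lambda_0)=1/5$ for some $\lambda_0\in\Sigma$, then $\varphi(\alpha)\le13/36$. Consequently,*

$$6/\sqrt{13}\le C_j(T)\le2.$$

*Proof.* The first assertion is (2.10) with $\xi=2$, $\eta=1$. Let $r_\alpha(\lambda_0)=1/5$. For $m\le1$, (2.3) gives $q_\alpha(m\lambda_0)\le4m/(1+4m)\le\sqrt m$. The bound $q_\alpha(m\lambda_0)\le\sqrt m$ is obvious for $m\ge1$. Thus $\|R_\alpha\|^2\le1/\lambda_0$. Letting $\mu\downarrow1/\lambda_0$ at $\lambda=\lambda_0$, we obtain $\varphi(\alpha)\le1/9+1/4=13/36$. ∎

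**LEMMA 2.4.** *Let $C>0$ and $\varphi(\alpha)<C^{-2}$. For every $\delta>0$ there is a $v\in N(T)^\perp$ with $\|Tv\|=2\delta$ and $C\,W_\alpha(v,\delta)<\|v\|$.*

*Proof.* For some $\mu>\|R_\alpha\|^2$, the inequality $k_{\alpha,\mu}(\lambda)+\mu\lambda/4<C^{-2}$ holds on a nonempty relatively open subset of $\Sigma$. The spectral subspace belonging to this set is nonzero, so it contains a $v$ with $\|Tv\|=2\delta$. By Lemma 2.2,

$$W_\alpha(v,\delta)^2\le\int\Big(\frac{\mu\lambda}4+k_{\alpha,\mu}\Big)v^2<C^{-2}\|v\|^2 .\qquad∎$$

The upper estimate rests on two inequalities for real numbers. The first will compare $\alpha_*$ with smaller parameters, the second with larger ones. In both, for $r\in[0,1]$ and $\xi,\eta\in\mathbb R$, we write

$$q:=1-r,\qquad h:=r\xi-q\eta,\qquad\rho:=r(\xi+\eta), \tag{2.13}$$

so that $h=\rho-\eta$.

**LEMMA 2.5.** *Let $0\le a\le r\le1$, $K\ge0$, $M>0$ and $K+M\ge1$. Assume that*

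$$\tfrac83\big(a|\xi|+(1-a)|\eta|\big)^2\le K\xi^2+4M\eta^2\qquad\text{for all }\xi,\eta\in\mathbb R. \tag{2.14}$$

*Then, for all $\xi,\eta\in\mathbb R$,*

$$h^2\le K\xi^2+2M\big(\eta^2+w(M)\rho^2\big).$$

*Proof.* Suppose first that $|h|>|\xi|$. Since $|h|\le r|\xi|+q|\eta|$, we have $|\eta|>|\xi|$, and therefore $|h|\le a|\xi|+(1-a)|\eta|$. Applying (2.14) to $\xi$ and $\eta/\sqrt2$, we find

$$h^2\le2\big(a|\xi|+(1-a)|\eta|/\sqrt2\big)^2\le K\xi^2+2M\eta^2.$$

Now let $|h|\le|\xi|$. We may assume $K<1$. Then $h^2\le K\xi^2+(1-K)h^2$ and $1-K\le\min\{1,M\}$. By (2.14), $K+4M\ge8/3$, so $M>5/12>1/3$. Hence

$$h^2=(\rho-\eta)^2\le\Big(1+\frac1{w(M)}\Big)\big(\eta^2+w(M)\rho^2\big)=2\max\{1,M\}\big(\eta^2+w(M)\rho^2\big).$$

The assertion follows because $\min\{1,M\}\max\{1,M\}=M$. ∎

**LEMMA 2.6.** *Let $0<r<1$, $M\ge0$ and $K\ge\max\{1-M,\frac83r^2\}$. Let $t>0$ be such that $\ell:=3qt\ge\frac85q^2$. Then, for all $\xi,\eta\in\mathbb R$,*

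$$h^2\le K\xi^2+4M\eta^2+(\ell-4M)_+\big(\eta^2-w(t)\rho^2\big).$$

*Proof.* Since $r^2/K+q^2/\ell\le\frac38+\frac58=1$, we have $h^2\le K\xi^2+\ell\eta^2$. This settles the cases $\ell\le4M$ and $t<1/3$.

Assume that $\ell>4M$ and $t\ge1/3$, and put

$$\kappa:=K/r^2\ge\tfrac83,\qquad S:=K+\ell-1,\qquad\Delta:=\kappa(\ell-q^2)-\ell .$$

Then $S\ge\ell-M\ge3\ell/4>0$. Comparison of coefficients shows that

$$S\,(K\xi^2+\ell\eta^2-h^2)=\Delta\rho^2+\big((K-r)\xi-(\ell-q)\eta\big)^2 .$$

It therefore suffices to prove

$$G:=q^{-2}\Big(\frac{\Delta}{w(t)}-(\ell-4M)S\Big)\ge0 .$$

We have $1/w(t)=1+2(t-1)_+$, and

$$\Delta-\ell S=q^2\big[\kappa(3t(1+r)-1)-9t^2\big],\qquad 4MS\ge3M\ell\ge9Mtq^2 .$$

Thus

$$G\ge2(t-1)_+\,q^{-2}\Delta+\kappa\big(3t(1+r)-1\big)-9t^2+9Mt. \tag{2.15}$$

Let $b:=\min\{r,2/3\}$ and $P:=2+3b-9b^2=(2-3b)(1+3b)\ge0$. Note that

$$1-M\le\min\{K,1\}\le\kappa b^2. \tag{2.16}$$

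If $1/3\le t\le1$, then $9Mt\ge9Mt^2$, so (2.15) and (2.16) give

$$G\ge\kappa\big[3t(1+b)-1-9t^2b^2\big].$$

The bracket is concave in $t$. It equals $b-b^2\ge0$ at $t=1/3$ and $P\ge0$ at $t=1$. Hence $G\ge0$.

If $t>1$, we use $q^{-2}\Delta\ge5t/q-8/3$ and, from (2.16), $-9t^2+9Mt\ge-9t(t-1)-9t\kappa b^2$. Since $3t(1+b)-1-9tb^2=t-1+tP$, it follows from (2.15) that

$$G\ge(t-1)\Big[\frac{10t}q-9t-\frac{16}3+\frac83(1+P)\Big].$$

For $r\ge1/3$ we have $10t/q-9t\ge6t>16/3$. For $r<1/3$ we have $P\ge1$ and $10t/q>9t$. In both cases $G\ge0$. ∎

**PROPOSITION 2.7.** *Let $y\in D(T^\dagger)$ and let (1.2) hold. Then, for every $0<\alpha<\infty$,*

$$\|x^j_{\alpha_*,\delta}-T^\dagger y\|^2\le\max\Big\{\frac83,\frac1{\varphi(\alpha)}\Big\}\,W_\alpha(T^\dagger y,\delta)^2 .$$

*Proof.* Let $c$ denote the maximum, and fix $\mu>\|R_\alpha\|^2$. At each point of $\Omega$ we use (2.13) with

$$\xi=T^\dagger y,\qquad\eta=\lambda^{-1/2}Q(y_\delta-y),\qquad r=r_{\alpha_*}(\lambda).$$

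Since $TT^\dagger y=Qy$, we have

$$h=T^\dagger y-x^j_{\alpha_*,\delta},\qquad\int\lambda\eta^2\le\delta^2,\qquad\int w(\lambda/\beta)\lambda\rho^2=D(\alpha_*,\beta).$$

Put $K:=ck_{\alpha,\mu}(\lambda)$ and $M:=c\mu\lambda/4$. Then $K+M\ge c\varphi(\alpha)\ge1$. By Lemma 2.2, it suffices to show that

$$\|h\|^2\le\int K\xi^2+c\mu\delta^2. \tag{2.17}$$

*Case 1: $\alpha\le\alpha_*\le\infty$.* The number $\beta:=4/(c\mu)$ is admissible for $\alpha_*$, because $c\ge8/3$ and $\mu>\|R_\alpha\|^2\ge\|R_{\alpha_*}\|^2$. Hence $D(\alpha_*,\beta)\le\delta^2$. By (2.10), condition (2.14) holds with $a=r_\alpha(\lambda)\le r$. As $M=\lambda/\beta$, integration of the inequality in Lemma 2.5 gives

$$\|h\|^2\le\int K\xi^2+\frac2\beta\big(\delta^2+D(\alpha_*,\beta)\big)\le\int K\xi^2+c\mu\delta^2. \tag{2.18}$$

*Case 2: $\alpha>\alpha_*$.* Now $\alpha_*$ is finite, and Lemma 2.1 provides a $\beta$, admissible for $\alpha_*$, with $D(\alpha_*,\beta)=\delta^2$. We have $K\ge\frac83r_\alpha(\lambda)^2\ge\frac83r^2$. Put

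$$m:=\lambda/\beta,\qquad q_0:=q_{\alpha_*}(\beta),\qquad t:=mq_0/q,\qquad\ell:=3qt=3q_0m .$$

Since $q_{\alpha_*}(\lambda)$ increases and $q_{\alpha_*}(\lambda)/\lambda$ decreases, $t$ lies between $m$ and $1$. Therefore $w(t)\ge w(m)$.

We check that $\ell\ge\frac85q^2$. If $m\ge1$, then $\ell\ge3q$. If $m<1$, then (2.3) gives $q_0\ge q/(q+mr)$. Admissibility of $\beta$ gives $q^2\le\lambda\|R_{\alpha_*}\|^2\le3m/2$. As $m/(q+mr)$ increases with $m$ for fixed $q$ and $r$, and $qr\le1/4$,

$$\ell\ge\frac{3qm}{q+mr}\ge\frac{2q^2}{1+2qr/3}\ge\frac{12}7q^2>\frac85q^2 .$$

So Lemma 2.6 applies. In it, $(\ell-4M)_+=L\lambda$, where $L:=(3q_0/\beta-c\mu)_+$ is a constant. Integration yields

$$\|h\|^2\le\int K\xi^2+c\mu\delta^2+L\big(\delta^2-D(\alpha_*,\beta)\big),$$

and the last term vanishes. This proves (2.17). ∎

**THEOREM 2.8.** *Let $T\ne0$ be bounded, let $j\ge1$ and $\delta>0$, and let $C_j(T)$ be given by (2.12).*

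(a) *For all $y\in D(T^\dagger)$ and all $y_\delta$ satisfying (1.2), the parameter $\alpha_*$ yields*

$$\|x^j_{\alpha_*,\delta}-T^\dagger y\|\le C_j(T)\,W(T^\dagger y,\delta). \tag{2.19}$$

(b) *Let $\Phi:Y\to X$ be any map and let $C>0$. If $\|\Phi(y_\delta)-T^\dagger y\|\le C\,W(T^\dagger y,\delta)$ for all $y\in R(T)$ and all $y_\delta$ satisfying (1.2), then $C\ge C_j(T)$.*

*Proof.* We have $C_j(T)^2\ge1/\varphi(\alpha)$ for all $\alpha$, and $C_j(T)^2\ge36/13>8/3$ by Lemma 2.3. So (a) follows from Proposition 2.7 on taking the infimum over $\alpha$.

For (b), suppose that $C<C_j(T)$. Choose $\alpha$ with $\varphi(\alpha)<C^{-2}$, and take $v$ from Lemma 2.4. The data $y_\delta:=Tv/2$ satisfy (1.2) both for $y=0$ and for $y=Tv$. By (2.2), $W(0,\delta)=0$, so the first choice forces $\Phi(y_\delta)=0$. The second then gives $\|v\|\le C\,W_\alpha(v,\delta)<\|v\|$, a contradiction. ∎

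*Remark 2.9.* By (2.2),

$$W(x,\delta)\le\inf_{\alpha>0}\big(\|r_\alpha x\|+\delta\sqrt{j/\alpha}\,\big). \tag{2.20}$$

The right-hand side tends to $0$ with $\delta$, so the rule converges for every $y\in D(T^\dagger)$. Under (1.4) we have $\|r_\alpha T^\dagger y\|\le\alpha^\nu\|u\|$. For $u\neq 0$, inserting $\alpha=(\delta/\|u\|)^{2/(2\nu+1)}$ in (2.20) gives

$$\|x^j_{\alpha_*,\delta}-T^\dagger y\|\le C_j(T)(1+\sqrt j\,)\,\|u\|^{1/(2\nu+1)}\,\delta^{2\nu/(2\nu+1)}\qquad(0<\nu\le j).$$

Thus (2.19) contains the rate of [1, Theorem 2.8], which is the case $\nu=j$, and all the rates (1.5).

*Remark 2.10.* The rules of [1] and of [3, 11] need not satisfy (1.7) with any finite constant. Let $T$ be compact, with positive singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\inf_n\sigma_{n+1}/\sigma_n=0$. Let $x\in N(T)^\perp$ be an eigenvector of $T^*T$, and let $y_\delta=y=Tx$.

The rule of [1] has the form $\alpha^{p(j+1/2)-2j}\|T^*(Tx^j_{\alpha,\delta}-y_\delta)\|^2=\delta^p$ with a suitable $p>0$. The rule of [3, 11] makes $\alpha^{1/2}\|(TT^*+\alpha I)^{-1/2}(Tx^j_{\alpha,\delta}-Qy_\delta)\|$ a fixed multiple of $\delta$. For the present data, both give a parameter of exact order $\delta^{2/(2j+1)}$, and hence an error of exact order $\delta^{2j/(2j+1)}$.

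Now put $\alpha_n:=\sigma_n\sigma_{n+1}$ and $\delta_n:=\alpha_n^j\sigma_n$. Then $\|R_{\alpha_n}\|\le\max\{1/\sigma_n,\,j\sigma_{n+1}/\alpha_n\}=j/\sigma_n$, so that $W(x,\delta_n)=O(\alpha_n^j)$. On the other hand, $\delta_n^{2j/(2j+1)}=\alpha_n^j(\sigma_n/\sigma_{n+1})^{j/(2j+1)}$. The quotient of the error and $W(x,\delta_n)$ is therefore unbounded.

*Remark 2.11.* Equation (2.8) need not be solved exactly. Suppose that a finite $\alpha'$ with $\delta\le d(\alpha')\le\tau\delta$ is used instead of $\alpha_*$. Case 2 in the proof of Proposition 2.7 needs only the lower bound, and the upper bound enters only in (2.18). Hence (2.19) holds with the additional factor $((1+\tau^2)/2)^{1/2}$. If $\alpha_*$ is finite, then by (2.7) every $\alpha'\in[\alpha_*,\tau^{1/(j+2)}\alpha_*]$ will do, so bisection in $\log\alpha$ can be used.

If $T$ has finite rank, then $D(\alpha,\cdot)$ is nondecreasing except for downward jumps immediately to the right of the points $3\lambda$, $\lambda\in\Sigma$. In (2.6) one then has to examine only the admissible points of this form and the right endpoint. One singular value decomposition serves for all evaluations.

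## 3. ASYMPTOTIC OPTIMALITY AND THE SIZE OF THE CONSTANT

The proof of Theorem 2.8(b) uses the zero solution and a solution that depends on $\delta$. We now keep a nonzero solution fixed and let $\delta\to0$. If $R(T)$ is not closed, put

$$C_j^0(T):=\Big(\liminf_{\alpha\to0}\varphi(\alpha)\Big)^{-1/2}. \tag{3.1}$$

Since $\Sigma$ then accumulates at $0$, Lemma 2.3 gives $6/\sqrt{13}\le C^0_j(T)\le C_j(T)$. The lower bound in the next theorem iterates a two-point comparison, a standard device in adaptive estimation (cf. [8]).

**THEOREM 3.1.** *Assume that $R(T)$ is not closed.*

(a) *If $C>C_j^0(T)$, $y\in D(T^\dagger)$ and $T^\dagger y\ne0$, then (1.7) holds with $\alpha=\alpha_*$ for all sufficiently small $\delta$ and all $y_\delta$ satisfying (1.2).*

(b) *Let $0<C<C_j^0(T)$, and let $\Phi:\,]0,\infty[\,\times Y\to X$ be any map. Then there are a nonzero $y\in R(T)$, numbers $\delta_n\to0$ and data $y_n$ with $\|y-y_n\|\le\delta_n$ such that, for all $n$,*

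$$\|\Phi(\delta_n,y_n)-T^\dagger y\|>C\,W(T^\dagger y,\delta_n).$$

*Proof.* (a) Choose $\alpha_0>0$ with $\varphi(\alpha)\ge C^{-2}$ for $\alpha\le\alpha_0$. For $\alpha>\alpha_0$ we have $W_\alpha(T^\dagger y,\delta)\ge\|r_{\alpha_0}T^\dagger y\|>0$, whereas $W(T^\dagger y,\delta)\to0$ by (2.20). For small $\delta$, the infimum in (1.6) may thus be restricted to $\alpha\le\alpha_0$. As $C^2>8/3$, Proposition 2.7 gives the assertion.

(b) Choose $C'\in\,]C,C_j^0(T)[$ and $\theta>0$ with $C\big((1+\theta)/C'+2\theta\big)<1$. Start with $\varepsilon_1:=1$ and some $x_0\in N(T)^\perp$ of norm $3$. Suppose that $x_{n-1}$ and $\varepsilon_n>0$ have been constructed.

There are arbitrarily small $\alpha$ with $\varphi(\alpha)<(C')^{-2}$. For each of them, Lemma 2.4 and scaling give $v\in N(T)^\perp$ and $\delta'>0$ with

$$\|v\|=\varepsilon_n,\qquad\|Tv\|=2\delta',\qquad W_\alpha(v,\delta')<\varepsilon_n/C'.$$

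By (2.11), $\delta'\|R_\alpha\|\le W_\alpha(v,\delta')$. Since $\|R_\alpha\|\to\infty$ as $\alpha\to0$, the number $\delta'$ tends to $0$ with $\alpha$. We fix $\alpha$ so small that, with $\delta_n:=(1+\theta)\delta'$,

$$\delta_n\le1/n,\qquad W(x_{n-1},\delta_n)\le\theta\varepsilon_n,\qquad\|r_\alpha x_{n-1}\|\le\theta\varepsilon_n .$$

Again by (2.11), $W_\alpha(v,\delta_n)\le(1+\theta)W_\alpha(v,\delta')$. Hence $W(x_{n-1}+v,\delta_n)\le((1+\theta)/C'+\theta)\varepsilon_n$, and so

$$C\,W(x_{n-1},\delta_n)+C\,W(x_{n-1}+v,\delta_n)<\|v\| .$$

Put $y_n:=T(x_{n-1}+v/2)$. By the triangle inequality, at least one of the elements $x=x_{n-1}$ and $x=x_{n-1}+v$ satisfies

$$\|\Phi(\delta_n,y_n)-x\|>C\,W(x,\delta_n),\qquad\|Tx-y_n\|<\delta_n. \tag{3.2}$$

Call this element $x_n$. The function $W(\cdot,\delta_n)$ has Lipschitz constant at most $1$. We can therefore choose $\varepsilon_{n+1}\in\,]0,\varepsilon_n/2]$ such that (3.2) holds for all $x\in N(T)^\perp$ with $\|x-x_n\|\le2\varepsilon_{n+1}$.

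The sequence $(x_n)$ converges to some $x\in N(T)^\perp$, and $\|x-x_n\|\le2\varepsilon_{n+1}$ for all $n\ge0$. Thus $x\neq0$, and (3.2) holds for all $n\ge1$. We take $y:=Tx$. ∎

It remains to see how the constants depend on the spectrum.

**PROPOSITION 3.2.** *Let $T\neq0$ be bounded. Then $C_j(T)<2$ if and only if there is a $\Gamma>2$ such that $\Sigma$ meets $[\lambda/\Gamma,\lambda/2]$ for every $\lambda\in\Sigma$. In particular, $C_j(T)=2$ if $R(T)$ is closed.*

*Proof.* Suppose that such a $\Gamma$ exists. For $\lambda\in\Sigma$ and $\mu>\|R_\alpha\|^2$, (2.2) gives $\mu\lambda\ge2q_\alpha(\lambda/\Gamma)^2$. If $\lambda\ge3\Gamma\alpha$, then $q_\alpha(\lambda/\Gamma)\ge3/4$, and so $\mu\lambda/4\ge9/32$. Otherwise $r_\alpha(\lambda)\ge(1+3\Gamma)^{-j}$, and we use the first assertion of Lemma 2.3. Together, these bounds give $\inf\varphi>1/4$.

Suppose that no such $\Gamma$ exists. For every $\Gamma\ge8j^6$, choose $\lambda\in\Sigma$ with $\Sigma\cap[\lambda/\Gamma,\lambda/2]=\emptyset$. Put $\lambda_0:=\min(\Sigma\cap[\lambda/2,\lambda])$ and $\alpha:=\lambda_0\Gamma^{-1/3}$. Each $\lambda'\in\Sigma$ with $\lambda'<\lambda_0$ satisfies $\lambda'\le2\lambda_0/\Gamma$, whence

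$$\frac{q_\alpha(\lambda')^2}{\lambda'}\le\frac{j^2\lambda'}{\alpha^2}\le\frac{2j^2\Gamma^{-1/3}}{\lambda_0}\le\frac1{\lambda_0}.$$

It follows that $\|R_\alpha\|^2\le1/\lambda_0$. Letting $\mu\downarrow1/\lambda_0$, we get

$$\varphi(\alpha)\le\frac14+\frac{r_\alpha(\lambda_0)}{1+q_\alpha(\lambda_0)}\le\frac14+\Gamma^{-1/3}.$$

Hence $C_j(T)=2$. If $R(T)$ is closed, the condition fails at the least element of $\Sigma$. ∎

For spectra that become dense near $0$ on a logarithmic scale, the asymptotic constant depends on $j$ alone. With $r_1,q_1$ as in (2.1) for $\alpha=1$, let

$$\gamma_j:=\max_{\tau>0}\frac{q_1(\tau)^2}\tau,\qquad f(\tau,m):=\frac m4+\frac{m\,r_1(\tau)^2}{m-q_1(\tau)^2},$$

$$C_j^*:=\big(\inf\{f(\tau,m):\ \tau>0,\ m>\gamma_j\tau\}\big)^{-1/2}.$$

**PROPOSITION 3.3.** *Assume that, for each $\theta>1$, the set $\Sigma$ meets $[\lambda,\theta\lambda]$ for all sufficiently small $\lambda>0$. This holds, for example, if $T$ is compact of infinite rank and $\sigma_{n+1}/\sigma_n\to1$. Then $C^0_j(T)=C_j^*<2$. For $j=1$,*

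$$C_1^*=\Big(\frac1{16}+3\cdot2^{-10/3}\Big)^{-1/2}.$$

*Proof.* Put $\gamma(\alpha):=\alpha\|R_\alpha\|^2=\sup\{q_1(\tau)^2/\tau:\alpha\tau\in\Sigma\}\le\gamma_j$. The substitution $\tau=\lambda/\alpha$, $m=\mu\lambda$ gives

$$\varphi(\alpha)=\inf\{f(\tau,m):\ \alpha\tau\in\Sigma,\ m>\gamma(\alpha)\tau\}.$$

By assumption, the distance from any fixed $\tau>0$ to $\alpha^{-1}\Sigma$ tends to $0$ with $\alpha$. Hence $\gamma(\alpha)\to\gamma_j$, and continuity of $f$ gives $\limsup_{\alpha\to0}\varphi(\alpha)\le(C_j^*)^{-2}$.

Conversely, $f(\tau,\theta m)\le\theta f(\tau,m)$ for $\theta\ge1$. With $\theta=\gamma_j/\gamma(\alpha)$, this gives $\varphi(\alpha)\ge(C_j^*)^{-2}\gamma(\alpha)/\gamma_j$. Thus $C_j^0(T)=C_j^*$. Applying this identity and Proposition 3.2 to an operator with $\Sigma=\,]0,1]$, we see that $C_j^*<2$.

Now let $j=1$, so that $\gamma_1=1/4$. For $m>q_1(\tau)^2$, the function $f(\tau,\cdot)$ is convex and takes its minimum $(1+r_1(\tau))^2/4$ at $m=1-r_1(\tau)^2$. This point satisfies $m\ge\tau/4$ exactly when $\tau\le\tau_0:=1+2\sqrt2$. On $]0,\tau_0]$, the infimum over $m>\tau/4$ is therefore decreasing in $\tau$. For $\tau\ge\tau_0$ it equals

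$$f(\tau,\tau/4)=\frac\tau{16}+\frac1{(\tau-1)^2}.$$

This expression is smallest at $\tau=1+2^{5/3}>\tau_0$, where its value is $1/16+3\cdot2^{-10/3}$. ∎
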